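# Empirical processes with ranks in the integrand, and linear rank statistics with rough scores

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider samples whose copula density is tame. This is a Harnack-type size condition that does not require continuity. We show that a bounded measurable function of a point and of its marginal ranks can be integrated against the multivariate empirical process, with all moments bounded uniformly in the sample size. This yields necessary and sufficient conditions, among tame densities, for the central limit theorem for linear rank statistics whose scores vanish near the boundary. All bounded score arrays give asymptotically normal statistics if and only if the density is locally of bounded variation and smooth in Zygmund's sense in $L^1$. All Hölder scores of order $s\in(0,1)$ do so if and only if it lies in $W^{1-s,1}_{\rm loc}$. For a class of smooth densities that includes the Gaussian, Student and Clayton copulas, normality holds for every array with growth of Chernoff–Savage type.

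*Key words and phrases.* Multivariate empirical process, copula, linear rank statistic, combinatorial central limit theorem, Chernoff–Savage theorem, Zygmund smoothness.

## 0. Introduction

This paper concerns sums $\sum_i a_n(R_i)$, where $R_1,\dots,R_n$ are the rank vectors of a multivariate sample and $a_n$ is an array of scores. When the coordinates are independent, asymptotic normality requires no regularity of the array (Hoeffding, 1951).

Under a fixed alternative, the theory that began with Chernoff and Savage (1958) and Hájek (1968) relies on regular scores. Bhuchongkul (1964), Ruymgaart, Shorack and van Zwet (1972) and Ruymgaart (1974) treat products of smooth or piecewise smooth functions. Van der Vaart and Wellner (2007) treat differentiable functions. Fermanian, Radulović and Wegkamp (2004), Berghaus, Bücher and Volgushev (2017) and Radulović, Wegkamp and Zhao (2017) use variation conditions of Hardy–Krause type, and the last of these papers asks for a characterization of the permissible classes of scores.

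Regularity is used to control the empirical process at a random argument. Stute (1984, Section 4) removes this argument by means of the oscillation modulus, and in his Section 5 he proposes rank statistics with unbounded scores as a further application. Methods of this kind take a supremum over the possible values of the argument. Mainik (2015) describes the resulting difficulties for indicators of lower layers. For rough scores the supremum is simply too large, as an example in Section 1 shows.

We replace the supremum by an exact identity. It expresses the moments of the process at the random argument through its increments over rectangles (Section 1). If the copula density is tame in the sense of (1.2), it follows that a linear rank statistic with bounded or moderately growing scores is an asymptotically normal term plus an explicit function of the marginal order statistics (Section 2). This step needs no smoothness of the scores or of the density.

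For scores vanishing near the boundary, we then determine exactly which tame densities give a central limit theorem, both for arbitrary bounded arrays and for Hölder scores (Section 3). Section 4 treats unbounded arrays under the classical smooth alternatives. The longer proofs are in Section 5.

The identity is a multinomial relative of Mecke's (1967) formula and of the Poisson moment identities of Privault (2012). Bounding moments by inverse square roots of the gaps between integration points is an idea that Davie (2007) used for measurable functions of Brownian motion. To my knowledge the resulting theorems on ranks are new. In dimension two they also apply to permutations sampled from a permuton; see Borga, Féray and Winkler (2026) for that model.

Ranks are invariant under increasing marginal transformations. We therefore let $\eta_1,\eta_2,\dots$ be independent with a law $\mu$ on $(0,1)^d$, $d\ge2$, that has uniform marginals. Its density, if it has one, is $c$. Let $\mu_n$ be the empirical measure and put $\alpha_n=n^{1/2}(\mu_n-\mu)$. Let $F_{nj}$ be the marginal empirical distribution functions and $\alpha_{nj}(t)=n^{1/2}(F_{nj}(t)-t)$. Write

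$$F_n^{-1}(v)=(F_{nj}^{-1}(v_j))_{j\le d},\qquad q_n(v)=n^{1/2}(F_n^{-1}(v)-v).$$

The rank vector $R(x)$ of an arbitrary point $x$ has components $R_j(x_j)=1+\#\{i:\eta_{ij}<x_j\}$. An *array* is a real function $a$ on $\{1,\dots,n\}^d$, extended by zero. Its step function is $\bar a(u)=a(\lceil nu_1\rceil,\dots,\lceil nu_d\rceil)$. The object of study is

$$S_n(a)=n^{-1/2}\sum_{i=1}^n a(R(\eta_i))-n^{1/2}\int\bar a\,d\mu. \tag{0.1}$$

We write $X_n\approx N(0,\sigma_n^2)$ if $\sigma_n\ge0$ is bounded and the Lévy distance between the two laws tends to zero. We call $X_n$ *asymptotically normal* if this holds for $X_n-m_n$ with some constants $m_n$ and $\sigma_n$. Degenerate limits are allowed.

Finally, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the supremum norm, and $\delta(u)=\min_j\min(u_j,1-u_j)$. Variances of functions on the cube are taken under $\mu$. The letter $K$ denotes constants that do not depend on $n$.

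## 1. Finite sample bounds

Let $Y$ be a finite subset of $(0,1)^d$. The hyperplanes $\{x_j=y_j\}$, $y\in Y$, cut $[0,1)^d$ into *cells* $\prod_j[s_j,t_j)$. For $y\in Y$, let $Q(y)$ be the cell with lower left corner $y$. Thus $y\in Q(y)$, and distinct points have disjoint cells.

A random function $G(y^1,\dots,y^k)$ is *admissible* if it is a bounded Borel function of the points $y^h$, their rank vectors $R(y^h)$, and the numbers $\mu_n([0,t))$, $t\in Y_0$. Here $Y_0$ is a fixed finite set, empty unless otherwise stated. With $Y=Y_0\cup\{y^1,\dots,y^k\}$, such a function depends on the sample only through the cell counts.

Let $\pi$ be a partition of $\{1,\dots,l\}$. We obtain $G_\pi$ from $G$ by giving all variables of a block $b$ a common value $y^b$. Put $Q_b=Q(y^b)$ and

$$\Lambda_\pi=\prod_{|b|=1}\frac{\alpha_n(Q_b)}{\mu(Q_b)}\ \prod_{|b|\ge2}n^{1-|b|/2}\,\frac{\mu_n(Q_b)}{\mu(Q_b)}.$$

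Powers of measures denote product measures.

**Lemma 1.1.** *Let $G$ be admissible with $l+m$ arguments, and suppose that the cells $Q_b$ have positive $\mu$-measure for almost all configurations. Then*

$$E\int G\,d\alpha_n^{l}\,d\mu^{m}=\sum_\pi\int E[G_\pi\Lambda_\pi]\,d\mu^{|\pi|+m}. \tag{1.1}$$

*Proof.* Sum an admissible function over all $q$-tuples of distinct observations in $q$ of its arguments, keeping the other arguments fixed. Condition on these observations being $y^1,\dots,y^q$. The vector $N$ of cell counts is then that of $n-q$ independent points plus the indicator vector $e$ of the cells $Q(y^1),\dots,Q(y^q)$. The multinomial probabilities $p_n$ satisfy

$$\frac{n!}{(n-q)!}\,p_{n-q}(N-e)=p_n(N)\prod_{h\le q}\frac{N(Q(y^h))}{\mu(Q(y^h))}.$$

Under the expectation, the sum may therefore be replaced by integration with respect to

$$\prod_{h\le q}\frac{n\mu_n(Q(y^h))}{\mu(Q(y^h))}\,\mu(dy^h).$$

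If $q>n$, both expressions vanish.

Now split the integral in (1.1) according to which of the first $l$ variables coincide. Since $\mu$ has no atoms, a block with $|b|\ge2$ sits at an observation and carries mass $n^{-|b|/2}$. A singleton either sits at an observation, with mass $n^{-1/2}$, or is integrated against $-n^{1/2}\mu$. The cells do not depend on which alternative is chosen. Making the replacement above and summing over the alternatives gives $\Lambda_\pi$. □

For $Y=\{x,y\}$ define

$$\mathcal E(\mu)=\iint[\mu(Q(x))\,\mu(Q(y))]^{-1/2}\,\mu(dx)\,\mu(dy).$$

**Theorem 1.2.** *If $\mathcal E(\mu)<\infty$, then for every $n$ and every Borel function $f$ with $|f|\le1$,*

$$E\Big(\int f(x,R(x))\,\alpha_n(dx)\Big)^2\le1+\mathcal E(\mu).$$

*Proof.* Apply (1.1) with $l=2$ and $m=0$. Then use the Cauchy–Schwarz inequality and $E\alpha_n(Q)^2\le\mu(Q)$. □

The volumes of the two cells have product $\prod_j|x_j-y_j|(1-\max(x_j,y_j))$. Hence $0<\kappa_1\le c\le\kappa_2$ implies $\mathcal E(\mu)\le(2\pi)^d\kappa_2^2/\kappa_1$.

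Some condition on $\mu$ is needed. If $d=2$ and $\eta_{i2}=1-\eta_{i1}$, the integral equals $n^{1/2}$ for $f=1\{r_1+r_2=n+1\}$.

No bound of this kind is uniform in the random argument. Take $f=(-1)^{r_1}$, and lower $R_1(t)$ by one whenever it is even and $t$ is not an observed value. The modified function is still monotone, but the integral becomes $n^{1/2}+o(1)$.

For higher moments we use the following assumption. Let $\lambda$ be the map $t\mapsto\log(t/(1-t))$, applied coordinatewise. The density $c$ is *tame* if it is positive and, for every $\varepsilon>0$, there is a $K_\varepsilon$ such that

$$c(v)\le K_\varepsilon\,\delta(u)^{-\varepsilon}c(u)\qquad\text{whenever }|\lambda(u)-\lambda(v)|\le1. \tag{1.2}$$

By iteration, the bound $1$ may be replaced by any constant. A tame density is locally bounded away from zero and infinity. Every measurable density that is globally so bounded is tame, and so are the examples of Section 4.

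**Theorem 1.3.** *Let $c$ be tame and $0\le\gamma<1/2$, and put $\delta_n=\max(\delta,1/n)$. Suppose that $G$ is admissible and that, for all values of the ranks,*

$$|G|\le\prod_{h\le l}\delta_n(y^h)^{-\gamma}\prod_{l<h\le l+m}\delta_n(y^h)^{-2\gamma}.$$

*Then $E|\int G\,d\alpha_n^l\,d\mu^m|^p\le K$ for every $p\ge1$, where $K$ depends only on $c,\gamma,l,m$ and $p$.*

## 2. Asymptotic results

The first result removes the random argument for arbitrary bounded scores.

**Theorem 2.1.** *Let $c$ be tame and let the arrays $a_n$ be uniformly bounded. Then*

$$\int a_n(R(x))\,\alpha_n(dx)\approx N(0,\operatorname{Var}\bar a_n).$$

*If $\bar a_n\to J$ in measure, the integral equals $\alpha_n(J)+o_P(1)$.*

For the statistic (0.1), write

$$S_n(a)=W_n(a)+D_n(a),\qquad D_n(a)=n^{1/2}\int\bar a(v)\,[c(F_n^{-1}(v))-c(v)]\,dv. \tag{2.1}$$

The term $D_n$ depends only on the marginal order statistics. For $f\in L^2(\mu)$ put

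$$f^\circ(x)=f(x)-\sum_jE(f(\eta_1)\mid\eta_{1j}=x_j).$$

We allow growth of Chernoff–Savage type:

$$|a_n(r)|\le K\,\delta(r/(n+1))^{-\gamma}\qquad\text{for some }0\le\gamma<1/2. \tag{2.2}$$

**Theorem 2.2.** *Let $c$ be tame and assume (2.2). Then $W_n(a_n)\approx N(0,\operatorname{Var}\bar a_n^{\circ})$. If $\bar a_n\to J$ in measure, then $W_n(a_n)=\alpha_n(J^\circ)+o_P(1)$.*

## 3. Necessary and sufficient conditions

A sequence of arrays is *trimmed* if, for some $\varepsilon>0$, $a_n(r)=0$ whenever $\delta(r/(n+1))<\varepsilon$. Consider the following two conditions, each required for every compact $U\subset(0,1)^d$ as $z\to0$:

$$\int_U|c(u+z)-c(u)|\,du=O(|z|), \tag{3.1}$$

$$\int_U|c(u+z)-2c(u)+c(u-z)|\,du=o(|z|). \tag{3.2}$$

Condition (3.1) says that $c$ is locally of bounded variation, meaning that its gradient is a locally finite measure. Condition (3.2) is Zygmund's smoothness in $L^1$.

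**Theorem 3.1.** *Let $c$ be tame.*

(i) *$S_n(a_n)$ is tight after suitable centering for every uniformly bounded trimmed sequence $a_n$ if and only if (3.1) holds.*

(ii) *$S_n(a_n)$ is asymptotically normal for every such sequence if and only if (3.1) and (3.2) hold.*

*When the conditions hold, no centering beyond that in (0.1) is needed.*

Every density in $W^{1,1}_{\rm loc}$ satisfies both conditions. A piecewise smooth density with a jump satisfies only the first.

Normality does not force the gradient to be a function. The Riesz product $\prod_{k\ge1}(1+k^{-1/2}\cos2\pi4^kt)$ is a singular measure (Zygmund, 1959, Chapter V). Subtract Lebesgue measure from it, and let $\varphi$ be the periodic primitive with mean zero. The $k$th frequency block of $\varphi$ has $L^1$ norm $O(k^{-1/2}4^{-k})$. Hence $c(u)=1+\kappa\varphi(u_1-u_2)$, for small $\kappa>0$, is a tame copula density that satisfies (3.1) and (3.2).

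For a score function $J$, put $a_n^J(r)=J(r/(n+1))$. The next theorem shows that the scores and the density must have one derivative between them.

**Theorem 3.2.** *Let $c$ be tame and $0<s<1$. The following are equivalent.*

(a) *$S_n(a_n^J)$ converges in law to a centered normal variable for every Hölder function $J$ of order $s$ with compact support in $(0,1)^d$.*

(b) *$S_n(a_n^J)$ is tight after suitable centering for every such $J$.*

(c) *$c$ belongs to the fractional Sobolev space $W^{1-s,1}_{\rm loc}((0,1)^d)$.*

## 4. Unbounded scores under the classical alternatives

Suppose that $c$ is positive and continuously differentiable on the open cube, and that for every $j$

$$u_j(1-u_j)\,\partial_j\log c(u)=o(\log(1/\delta(u)))\qquad\text{as }\delta(u)\to0. \tag{4.1}$$

Integration in the coordinates $\lambda(u)$ shows that $c$ is then tame. Direct differentiation shows that the left side of (4.1) is $O((\log1/\delta(u))^{1/2})$ for nonsingular Gaussian copulas. It is bounded for nonsingular Student copulas, for Clayton copulas with positive parameter, and for bivariate Gumbel copulas. Define

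$$\mathcal Lf(x)=f^\circ(x)-\sum_j\int f(u)\,\partial_jc(u)\,(1\{x_j\le u_j\}-u_j)\,du.$$

**Theorem 4.1.** *Under (4.1), every sequence of arrays with (2.2) satisfies*

$$S_n(a_n)\approx N(0,\operatorname{Var}\mathcal L\bar a_n).$$

*If $\bar a_n\to J$ in measure, then $S_n(a_n)=\alpha_n(\mathcal LJ)+o_P(1)$.*

For $d=2$ and $c\equiv1$, this variance is Hoeffding's permutation variance up to the factor $(n-1)/n$. Theorem 4.1 is thus a combinatorial central limit theorem under a fixed alternative. The arrays need not converge and may oscillate on every scale. The statement is on the scale $n^{1/2}$, so for arrays whose variance above tends to zero it gives only convergence to zero.

**Corollary 4.2.** *Assume (4.1). Let $J$ be measurable with $|J|\le K\delta^{-\gamma}$, $0\le\gamma<1/2$, and let $a_n(r)$ be the mean of $J$ over $\prod_j((r_j-1)/n,r_j/n]$. Then*

$$n^{-1/2}\sum_{i=1}^n\Big(a_n(R(\eta_i))-\int J\,d\mu\Big)=\alpha_n(\mathcal LJ)+o_P(1).$$

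## 5. Proofs

From now on $c$ is tame. Let $\mathbb B$ be the $\mu$-Brownian bridge and $B=(B_1,\dots,B_d)$ its marginal bridges. We use the standard facts that $\alpha_n\Rightarrow\mathbb B$ uniformly over rectangles, that jointly $q_n\Rightarrow-B$, and that $\|q_n\|=\max_j\|\alpha_{nj}\|$.

**Lemma 5.1.** *For disjoint Borel sets $Q_1,\dots,Q_q$ with measures $p_1,\dots,p_q$,*

$$E\prod_{h\le s}|\alpha_n(Q_h)|\prod_{h>s}\mu_n(Q_h)\le K_q\prod_{h\le s}p_h^{1/2}\prod_{h>s}p_h.$$

*Proof.* Put $k=q-s$ and expand the second product. By disjointness, only distinct observations contribute, so we may assume $n\ge k$. The left side is at most

$$n^{-s/2}\prod_{h>s}p_h\cdot E\prod_{h\le s}(|X_h|+kp_h),\qquad X_h=\sum_{i\le n-k}(1\{\eta_i\in Q_h\}-p_h).$$

It suffices to show that $E\prod_{h\in I}X_h^2\le Kn^{|I|}\prod_{h\in I}p_h$ for $I\subset\{1,\dots,s\}$.

Expand this product and group the factors by observation. In a nonzero term every group has at least two factors, so there are $O(n^{|I|})$ such terms. A group whose distinct labels form the set $I'$ has absolute expectation at most

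$$E\prod_{h\in I'}(1\{\eta_1\in Q_h\}+p_h)=(1+|I'|)\prod_{h\in I'}p_h.$$

Every label in $I$ occurs in some group, which gives the claim. □

**Lemma 5.2.** *For $0\le\gamma<1/2$, $s\le q$ and $Y=Y_0\cup\{y^1,\dots,y^q\}$,*

$$\int\prod_{h\le s}\delta(y^h)^{-\gamma}\mu(Q(y^h))^{-1/2}\prod_{h>s}\delta(y^h)^{-2\gamma}\,d\mu^q<\infty.$$

*Proof.* Use the coordinates $x=\lambda(y)$, in which $\delta(y)\asymp e^{-|x|}$. The density $c^*$ of $\lambda(\eta_1)$ satisfies $c^*(x')\le Ke^{\varepsilon|x|}c^*(x)$ for $|x-x'|\le1$. Its marginals are logistic, so averaging over a unit cube gives

$$c^*(x)\le Ke^{-(1-\varepsilon)|x|}. \tag{5.1}$$

If $g_1,\dots,g_d$ are the side lengths of $\lambda(Q(y))$, then

$$\mu(Q(y))\ge K^{-1}e^{-\varepsilon|x|}c^*(x)\prod_j\min(1,g_j).$$

Take $\varepsilon$ small. For some $\beta>0$, the integrand with respect to Lebesgue measure is then at most

$$K\prod_{j\le d}\ \prod_{h\le q}e^{-\beta|x^h_j|}\min(1,g_{hj})^{-1/2}.$$

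This expression factorizes over $j$. For each $j$, fix the ordering of the variables and of the points of $Y_0$. Then $g_{hj}$ is the distance from $x_j^h$ to its successor, or $\infty$ if there is none. Integrate from the smallest variable upwards, using

$$\sup_{b\le\infty}\int_{-\infty}^be^{-\beta|x|}\min(1,b-x)^{-1/2}\,dx<\infty.\qquad\square$$

**Proof of Theorem 1.3.** An even power of the integral is an integral of the same kind with more variables. It therefore suffices to bound the expectation (1.1). For $|b|\ge2$ we have $n^{1-|b|/2}\delta_n^{-\gamma|b|}\le\delta^{-2\gamma}$. Lemmas 5.1 and 5.2 now bound every term. □

Let $\nu_n$ be the product of the marginal empirical measures, and put $\langle y^1,\dots,y^d\rangle=(y^1_1,\dots,y_d^d)$. This map sends $\mu_n^d$ to $\nu_n$ and $\mu^d$ to Lebesgue measure. For admissible $f$ we thus have

$$n^{1/2}\int f\,(d\nu_n-dx)=\sum_{\emptyset\ne I\subset\{1,\dots,d\}}n^{(1-|I|)/2}X_I(f), \tag{5.2}$$

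where

$$X_I(f)=\int f(\langle y^1,\dots,y^d\rangle)\prod_{j\in I}\alpha_n(dy^j)\prod_{j\notin I}\mu(dy^j).$$

By Theorem 1.3, $E|X_I(f)|\le K\sup|f|$.

Suppose that $f$ vanishes outside a compact subset of the open cube. On the event that $f=a(R)$ at all atoms of $\nu_n$,

$$W_n(a)=\int f\,d\alpha_n-\sum_{I\neq\emptyset}n^{(1-|I|)/2}X_I(fc). \tag{5.3}$$

Indeed, on that event $W_n(a)=n^{1/2}(\int f\,d\mu_n-\int fc\,d\nu_n)$, while $\int f\,d\mu=\int fc\,dx$.

**Lemma 5.3.** *Let $b_n$ be uniformly bounded functions of $k$ integer vectors, and let $\phi\in L^1(\mu^k)$. Then, in probability,*

$$\int\big[b_n(R(y^1),\dots,R(y^k))-b_n(\lceil ny^1\rceil,\dots,\lceil ny^k\rceil)\big]\phi\,d\mu^k\to0.$$

*Proof.* Write $\phi\,d\mu^k=\psi\,dy$. By approximation in $L^1$, we may assume that $\psi$ is continuous on the closed cube. In the first term, replace $dy$ by $\nu_n^k$. Expanding as in (5.2) and using Theorem 1.3, we see that the error is $O_P(n^{-1/2})$. The new integral is

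$$\int b_n(\lceil nv^1\rceil,\dots,\lceil nv^k\rceil)\,\psi(F_n^{-1}(v^1),\dots,F_n^{-1}(v^k))\,dv.$$

The lemma follows because $F_n^{-1}$ tends uniformly to the identity. □

**Lemma 5.4.** *Let $G_n(y,z)$, $z=(z^1,\dots,z^m)$, be admissible and uniformly bounded. Suppose that, in probability,*

$$\int G_n\phi\,d\mu^{m+1}\to0\ \text{ for all }\phi\in L^1(\mu^{m+1}),\qquad\int\Big(\int G_n(y,z)\,\mu^m(dz)\Big)^2\mu(dy)\to\tau^2,$$

*where $\tau$ is a constant. Put $V_n=\int G_n\,d\alpha_n\,d\mu^m$. Then $(V_n,\alpha_n)\Rightarrow(\tau N,\mathbb B)$, where $N$ is standard normal and independent of $\mathbb B$. Here $\alpha_n$ may be indexed by the rectangles together with finitely many elements of $L^2(\mu)$.*

*Proof.* Let $\Theta_n$ be a fixed nonnegative bounded continuous function of $(\alpha_n([0,t)))_{t\in Y_0}$. Apply (1.1) to $E\,\Theta_nV_n^p$.

By Lemmas 5.1 and 5.2, partitions with a block of size at least three contribute $O(n^{-1/2})$. In the remaining terms we may replace the factors $\mu_n(Q_b)/\mu(Q_b)$ of the pairs by one. Indeed, the expected error tends to zero for each configuration, and the same lemmas provide an integrable majorant.

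Suppose that $\pi$ contains a singleton. The product of the functions $G_n$ then has one factor whose variables occur in no other factor. Its integral against any fixed $L^1$ function tends to zero in probability. This is clear for product test functions, and these span a dense subspace.

We must pass from fixed test functions to the random weight $\prod_{|b|=1}\alpha_n(Q_b)/\mu(Q_b)$. Configurations with $\min_b\mu(Q_b)<\theta$ contribute arbitrarily little for small $\theta$, uniformly in $n$, by Lemmas 5.1 and 5.2. On the other configurations the weight is a continuous $L^1$-valued function of $\alpha_n$. By asymptotic tightness of $\alpha_n$, it lies with high probability within any prescribed $L^1$ distance of a fixed finite set. Its integral against the product of the $G_n$ therefore tends to zero in probability. That integral is bounded in $L^2(P)$, so its contribution to the expectation tends to zero.

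Each partition into pairs contributes $\tau^pE\Theta_n+o(1)$. Hence

$$E\,\Theta_nV_n^p-E\Theta_n\,E(\tau N)^p\to0\qquad\text{for all }p.$$

The method of moments gives joint convergence with the variables $\alpha_n([0,t))$, $t\in Y_0$. Tightness of $\alpha_n$ and approximation in $L^2(\mu)$ complete the proof. □

**Proof of Theorem 2.1.** It suffices to consider subsequences along which $\bar a_n\to J$ weak* in $L^\infty$ and $\int(\bar a_n-J)^2d\mu\to\tau^2$. By Lemma 5.3, applied to $a_n$ and $a_n^2$, Lemma 5.4 covers $G_n=a_n(R)-J$. The limit law is normal with variance $\operatorname{Var}J+\tau^2=\lim\operatorname{Var}\bar a_n$. Convergence in measure gives $\tau=0$. □

**Proof of Theorem 2.2.** First let the arrays be bounded and trimmed. Choose a compact box $U$ in the open cube that contains a fixed neighborhood of the supports of $\bar a_n$ for large $n$. On $\{\|q_n\|\le M\}$, for large $n$, (5.3) holds with $f_n=a_n(R)1_U$. In particular,

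$$E|W_n(a_n)|\,1\{\|q_n\|\le M\}\le K\|a_n\|. \tag{5.4}$$

For $f$ vanishing outside $U$, define

$$\mathcal Gf(y,z)=f(y)-\sum_j(fc)(\langle z^1,\dots,z^{j-1},y,z^{j+1},\dots,z^d\rangle).$$

Then $\int\mathcal Gf(y,z)\,\mu^d(dz)=f^\circ(y)$. The terms of (5.3) with $|I|\ge2$ are $O_P(n^{-1/2})$, so

$$W_n(a_n)=\int\mathcal Gf_n\,d\alpha_n\,d\mu^d+o_P(1).$$

Pass to a subsequence along which $\bar a_n\to J$ weak* and $\int(\bar a_n^\circ-J^\circ)^2d\mu\to\tau^2$. Put $G_n=\mathcal G(f_n-J)$. Both $G_n(y,z)$ and $G_n(y,z)G_n(y,z')$ are finite sums of bounded functions of ranks multiplied by fixed bounded functions. By Lemma 5.3 we may therefore replace $f_n$ by $\bar a_n$ when checking the hypotheses of Lemma 5.4, and they hold. Consequently

$$W_n(a_n)=\alpha_n(J^\circ)+V_n+o_P(1),\qquad(V_n,\alpha_n)\Rightarrow(\tau N,\mathbb B). \tag{5.5}$$

Since $\operatorname{Var}\bar a_n^\circ\to\operatorname{Var}J^\circ+\tau^2$, both assertions follow in the trimmed case.

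It remains to treat an array $a$ that satisfies (2.2) and vanishes where $\delta(r/(n+1))\ge\varepsilon$. We have $|\bar a|\le K\delta^{-\gamma}1\{\delta\le2\varepsilon\}$. Thus $\bar a^\circ\to0$ in $L^2(\mu)$ as $\varepsilon\to0$, uniformly in $n$. We show that $W_n(a)\to0$ in probability, with the same uniformity.

Let $\Omega_M$ be the event that $|\lambda(F_{nj}^{-1}(r/n))-\lambda(r/(n+1))|\le M$ for all $j$ and all $1\le r\le n$. The linear bounds for uniform order statistics give $\inf_nP(\Omega_M)\to1$ as $M\to\infty$ (Shorack and Wellner, 1986, Section 10.4). Fix $M$, on which the constants may now depend. On $\Omega_M$, (5.3) holds with

$$f(x)=a(R(x))\,1\{|\lambda(x)-\lambda(R(x)/(n+1))|\le M\}.$$

This function is bounded by $K\delta^{-\gamma}$ and vanishes unless $(Kn)^{-1}\le\delta\le K\varepsilon$.

Partition the cube into boxes $C$ whose images under $\lambda$ are unit lattice cubes. Suppose that $C$ meets the region just described and has sides $\ell_1,\dots,\ell_d$, with minimum $\ell$. By (5.1), $c\le K\ell^{1-\beta}/\prod_j\ell_j$ on $C$, for any small $\beta>0$. Moreover, $\langle y^1,\dots,y^d\rangle\in C$ implies $\delta_n(y^j)\le K\ell_j$. Theorem 1.3 with exponent $1/2-\beta$ yields

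$$E|X_I(fc1_C)|\le K\,\frac{\ell^{1-\gamma-\beta}}{\prod_j\ell_j}\prod_{j\in I}\ell_j^{1/2-\beta}\prod_{j\notin I}\ell_j^{1-2\beta}\le K\ell^{1-\gamma-|I|/2-(2d+1)\beta}.$$

It also gives $E|\int f1_C\,d\alpha_n|\le K\ell^{1/2-\gamma-\beta}$. Since $n^{-1}\le K\ell$, the contribution of $C$ to (5.3) has mean absolute value at most $K\ell^{1/2-\gamma-(2d+1)\beta}$.

Choose $\beta$ so that this exponent is positive. There are $O(k^{d-1})$ boxes with $\ell\asymp e^{-k}$, so the sum over the boxes with $\ell\le K\varepsilon$ tends to zero with $\varepsilon$. □

We turn to $D_n$. Call $\sigma(v)=(\sigma_1(v_1),\dots,\sigma_d(v_d))$ a *step shift* if each $\sigma_j(t)-t$ is a step function and $\sigma_j$ takes no value more than twice. Write $\operatorname{TV}(g)$ for the total mass of the gradient of $g$.

**Lemma 5.5.** *Let $g$ be of bounded variation, with support in a fixed compact subset of $(0,1)^d$. There are random variables $Z_n\ge0$ with $EZ_n\le K\operatorname{TV}(g)$ such that, almost surely, for all step shifts $\sigma$ and $\sigma'$,*

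$$\int|g(\sigma'(v))-g(\sigma(v))|\,dv\le K\operatorname{TV}(g)\,\|\sigma'-\sigma\|,$$

$$\int|g(F_n^{-1}(v))-g(\sigma(v))|\,dv\le Z_n\|F_n^{-1}-\sigma\|.$$

*Proof.* For each $j$, $g$ has a version whose variation $V_j$ along lines parallel to the $j$th axis has integral at most $\operatorname{TV}(g)$ over the remaining coordinates (Ambrosio, Fusco and Pallara, 2000, Section 3.11). The choice of version is almost surely immaterial, because all tuples of sample coordinates that occur have absolutely continuous laws.

Replace $\sigma_j$ by $F_{nj}^{-1}$ successively for $j=1,\dots,d$, and put $\rho=\|F_n^{-1}-\sigma\|$. At step $j$, the change in $g$ is at most its variation over $[\sigma_j(v_j)-\rho,\sigma_j(v_j)+\rho]$. The integral of this bound in $v_j$ is at most $4\rho V_j$. The second inequality follows with

$$Z_n=2^{d+1}\sum_j\int V_j\prod_{k<j}F_{nk}(dx_k)\prod_{k>j}dx_k.$$

By (5.1), all marginal densities of $c$, of any dimension, are locally bounded. Hence $EZ_n\le K\operatorname{TV}(g)$. The first inequality is proved in the same way, with $2\,dx_k$ in place of $F_{nk}(dx_k)$. □

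Let $a_n$ be bounded and trimmed, with $U$ as before. Put $g=\chi c$, where $\chi$ is smooth, has compact support in the open cube, and equals one near $U$. For a vector $A(v)=(A_j(v_j))_{j\le d}$ of dyadic step functions, define

$$\Psi_n(A)=n^{1/2}\int\bar a_n(v)\,[g(v+n^{-1/2}A(v))-g(v)]\,dv.$$

**Lemma 5.6.** *Assume (3.1). Every subsequence has a further subsequence along which (5.5) holds, $\Psi_n$ converges pointwise to a functional $\Psi$ that is Lipschitz in the supremum norm, and*

$$S_n(a_n)\Rightarrow\mathbb B(J^\circ)+\tau N+\Psi(-B). \tag{5.6}$$

*Here $\Psi$ is extended by continuity to continuous $A$.*

*Proof.* Fix a dyadic level and a bound for $\|A\|$. For large $n$ the maps $v+n^{-1/2}A(v)$ are step shifts. By Lemma 5.5, $\Psi_n$ is then Lipschitz, with a constant that depends neither on the level nor on the bound. Also $\Psi_n(0)=0$. A diagonal argument gives convergence to a Lipschitz functional $\Psi$, locally uniformly at each level.

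Let $q_n^{(m)}$ be the step approximation of level $m$ that takes the values of $q_n$ at the midpoints. With probability tending to one,

$$|D_n(a_n)-\Psi_n(q_n^{(m)})|\le\|a_n\|\,Z_n\,\|q_n-q_n^{(m)}\|.$$

Let $n\to\infty$ and then $m\to\infty$. Since $q_n\Rightarrow-B$ jointly with (5.5), we obtain (5.6). □

Two further facts are needed for the converse statements.

First, let $A_1,\dots,A_d\in C_c^\infty(0,1)$, and let $\rho\in C_c^\infty(0,1)$ be a probability density. The function

$$\phi_A(u)=c(u)^{-1}\sum_jA_j'(u_j)\prod_{k\ne j}\rho(u_k)$$

is bounded and has mean zero, and $E[B_j(t)\mathbb B(\phi_A)]=A_j(t)$. Hence $A$ lies in the Cameron–Martin space of $B$, and so in the support of its law.

Second, for smooth $J$ with compact support, Taylor's formula gives the classical limit

$$S_n(a_n^J)\Rightarrow\mathbb B(J)+\sum_j\int\partial_jJ(u)B_j(u_j)\,\mu(du); \tag{5.7}$$

see van der Vaart and Wellner (2007) or Radulović, Wegkamp and Zhao (2017). Let $v(J)$ be the standard deviation of this limit. Suppose that $J$ is supported in a compact box $U$. Take the covariance of the limit with $\mathbb B(\phi_A)$, where $A_j=1$ on the $j$th side of $U$ and $A_k=0$ for $k\ne j$. This gives

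$$\Big|\int c\,\partial_jJ\,du\Big|\le K_U\,(v(J)+\|J\|). \tag{5.8}$$

**Proof of Theorem 3.1.** (i) Sufficiency follows from Lemma 5.6.

Conversely, suppose that $v(J_m)\to\infty$ for some smooth functions $J_m$ supported in $U$ with $\|J_m\|\le1$. If $m(n)\to\infty$ slowly enough, (5.7) shows that the arrays $a_n^{J_{m(n)}}$ give a sequence that no centering makes tight. Hence $v$ is bounded on such functions. By (5.8), the gradient of $c$ is a finite measure on the interior of $U$, which gives (3.1).

(ii) *Sufficiency.* A mixed difference $c(u+z+z')-c(u+z)-c(u+z')+c(u)$ is the difference of two symmetric second differences at $u+(z+z')/2$, with steps $(z+z')/2$ and $(z-z')/2$. Apply (3.2) on each box on which both $A$ and $A'$ are constant. We obtain

$$\Psi_n(A+A')-\Psi_n(A)-\Psi_n(A')\to0.$$

Thus $\Psi$ is additive and continuous, hence linear. Every limit (5.6) is therefore a centered normal law.

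*Necessity.* By (i), condition (3.1) holds. Fix a bounded trimmed sequence $a_n$ and a vector $t\in\mathbb R^d$. For large $n$ put $a_n'(r)=a_n(r-k_n)$, where $k_n=\lfloor n^{1/2}t\rfloor$. Choose $U$ large enough for both sequences. Pass to a subsequence along which Lemma 5.6 applies to $a_n$, $a_n'$ and $a_n'-a_n$.

The functional belonging to $a_n'$ is

$$\Psi'_n(A)=n^{1/2}\int\bar a_n(v)\big[g(v+k_n/n+n^{-1/2}A(v+k_n/n))-g(v+k_n/n)\big]dv.$$

By Lemma 5.5, its limit differs from $\Psi(A+t)-\Psi(t)$ by at most $K$ times the largest jump of $A$. For continuous $A$ the two are therefore equal.

The sequence $\bar a_n'-\bar a_n$ tends to zero weak*, because translation is continuous in $L^1$. So (5.6) gives

$$S_n(a_n'-a_n)\Rightarrow\tau'N+H(-B),\qquad H(A)=\Psi(A+t)-\Psi(t)-\Psi(A),$$

with independent summands. By hypothesis this limit is normal. By Cramér's decomposition theorem, $H(-B)$ is normal. But $H$ is bounded, since $\Psi$ is Lipschitz, so $H(-B)$ is almost surely constant.

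By continuity, $H$ is constant on the support of the law of $B$. Its value there is $H(0)=0$. Take $A_j\in C_c^\infty(0,1)$ equal to $-t_j$ near the $j$th side of $U$. Then $\Psi(A)=\Psi(-t)$ and $\Psi(A+t)=0$, whence $\Psi(t)+\Psi(-t)=0$.

Since this argument applies within every subsequence, every bounded trimmed sequence satisfies

$$n^{1/2}\int\bar a_n(v)\,[c(v+n^{-1/2}t)-2c(v)+c(v-n^{-1/2}t)]\,dv\to0.$$

Fix a compact set in the open cube. On the grid cubes of side $1/n$ that meet it, choose $a_n$ as the sign of the mean of the bracket, and put $a_n=0$ elsewhere. By (3.1), the bracket differs from its means over these cubes by $O(1/n)$ in $L^1$. This proves (3.2) along $z=n^{-1/2}t$.

By (3.1) again, $n^{1/2}$ times the integral in (3.2) at $z=n^{-1/2}t$ is Lipschitz in $t$, uniformly in large $n$. The convergence is therefore uniform for $|t|\le2$, and (3.2) follows. □

**Proof of Theorem 3.2.** For $g=\chi c$ as above, put $\omega(t)=\sup_{|z|\le t}\|g(\cdot+z)-g\|_1$. Let $P_k$ be the usual symmetric Littlewood–Paley operators. We use the standard characterizations of $W^{1-s,1}=B^{1-s}_{1,1}$ (Triebel, 1983, Chapter 2):

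$$g\in W^{1-s,1}\iff\sum_{k\ge1}2^{k(1-s)}\omega(2^{-k})<\infty\iff\sum_{k\ge1}2^{k(1-s)}\|P_kg\|_1<\infty.$$

Clearly (a) implies (b).

*(c) implies (a).* Let $\psi$ be smooth and supported in a fixed compact box, with $\|\psi\|\le1$ and $\|\nabla\psi\|\le2^k$. Put $a=a_n^\psi$. We claim that

$$E|S_n(a)|\,1\{\|q_n\|\le M\}\le K_M\,(1+2^k\omega(2^{-k})) \tag{5.9}$$

for all large $k$ and $n$, with a threshold for $n$ that does not depend on $k$.

By (5.4), only $D_n$ needs attention. On the event in (5.9) we may replace $c$ by $g$ in (2.1). Write $g=g_k+e_k$, where $g_k$ is a mollification at scale $2^{-k}$. Then

$$\operatorname{TV}(g_k)\le K2^k\omega(2^{-k}),\qquad\|e_k\|_1\le K\omega(2^{-k}),\qquad\|e_k\|\le K.$$

Lemma 5.5, with $\sigma$ the identity, bounds the contribution of $g_k$. The contribution of $e_k$ is

$$n^{1/2}\int a(R)\,e_k\,(d\nu_n-dx)+n^{1/2}\int[a(R(x))-\bar a(x)]\,e_k(x)\,dx.$$

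The first term has bounded mean absolute value by (5.2). The second is at most $K_M2^k\|e_k\|_1$ in absolute value. This proves (5.9).

Let $J_k$ be the mollification of $J$ at scale $2^{-k}$. Then $J_{k+1}-J_k=K2^{-ks}\psi_k$, with $\psi_k$ as above. Summing (5.9) and using (c), we get

$$\lim_{m\to\infty}\limsup_{n\to\infty}P(|S_n(a_n^J)-S_n(a_n^{J_m})|>\varepsilon)=0\qquad\text{for all }\varepsilon>0.$$

The Gaussian limits (5.7) for the functions $J_m$ thus form a Cauchy sequence in probability. Their limit is centered normal, and (a) follows.

*(b) implies (c).* Consider the Banach space of $s$-Hölder functions that vanish outside a compact box, with norm $\|\cdot\|_{C^s}$. Let $S_n'$ be computed from an independent sample. The maps

$$J\mapsto S_n(a_n^J)-S_n'(a_n^J)$$

are linear and continuous for convergence in probability. By (b) they are pointwise bounded. The Banach–Steinhaus theorem for topological vector spaces makes them equicontinuous. It follows from (5.7) that $v(J)\le K\|J\|_{C^s}$ for smooth $J$ in this space.

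Choose the box to contain the support of $\chi$, and apply (5.8) to $J=\chi\phi$. This gives

$$\Big|\int g\,\partial_j\phi\,du\Big|\le K\|\phi\|_{C^s}\qquad\text{for smooth }\phi.$$

Now take $\phi=\sum_{k=1}^m2^{-ks}P_k\operatorname{sgn}(P_k\partial_jg)$. Its $k$th term has size $O(2^{-ks})$ and gradient $O(2^{k(1-s)})$, so $\|\phi\|_{C^s}$ is bounded in $m$. Hence $\sum_k2^{-ks}\|P_k\partial_jg\|_1<\infty$ for every $j$. Bernstein's inequality $2^k\|P_kg\|_1\le K\sum_j\|P_k\partial_jg\|_1$ gives (c). □

**Proof of Theorem 4.1.** For bounded trimmed arrays, Taylor's formula gives

$$D_n(a_n)=-\sum_j\int\bar a_n(u)\,\partial_jc(u)\,\alpha_{nj}(u_j)\,du+o_P(1)=\alpha_n(\mathcal L\bar a_n-\bar a_n^\circ)+o_P(1).$$

Along a subsequence as in (5.5), $\mathcal L\bar a_n-\bar a_n^\circ\to\mathcal LJ-J^\circ$ boundedly and pointwise. Hence

$$S_n(a_n)=\alpha_n(\mathcal LJ)+V_n+o_P(1),\qquad\operatorname{Var}\mathcal L\bar a_n\to\operatorname{Var}\mathcal LJ+\tau^2.$$

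This proves both assertions in the trimmed case.

Now let $a$ be the boundary part, and $\Omega_M$ the event, from the proof of Theorem 2.2. Fix $0<\beta<1/2-\gamma$ and write $w(t)=t(1-t)$. If $\delta(v)\ge1/n$, then on $\Omega_M$ the points $\lambda(F_n^{-1}(v))$ and $\lambda(v)$ are at distance at most $M+2$. By (4.1) and tameness,

$$|c(F_n^{-1}(v))-c(v)|\le K\delta(v)^{-\beta}c(v)\sum_j\frac{|F_{nj}^{-1}(v_j)-v_j|}{w(v_j)}.$$

For such $v$ we have $E|F_{nj}^{-1}(v_j)-v_j|\le K(w(v_j)/n)^{1/2}$. These $v$ therefore contribute at most

$$K\int_{\{\delta\le2\varepsilon\}}\delta^{-\gamma-\beta-1/2}\,d\mu \tag{5.10}$$

to $E|D_n(a)|1_{\Omega_M}$. Since $\mu(\delta\le t)\le2dt$, this tends to zero with $\varepsilon$.

On a grid cube of side $1/n$ that touches the boundary, tameness bounds $c(F_n^{-1}(v))$ on $\Omega_M$ by $Kn^\beta$ times the mean of $c$ over that cube. These cubes contribute $O(n^{\gamma+\beta-1/2})=o(1)$.

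Finally, Minkowski's inequality bounds the $L^2(\mu)$ norm of $\mathcal L\bar a-\bar a^\circ$ by $\sum_j\int|\bar a\,\partial_jc|\,w(u_j)^{1/2}du$, which is again at most (5.10). The terms $W_n(a)$ and $\bar a^\circ$ were handled in the proof of Theorem 2.2. Let $n\to\infty$, then $\varepsilon\to0$, then $M\to\infty$. □

**Proof of Corollary 4.2.** The arrays satisfy (2.2), and $\bar a_n\to J$ in measure. It remains to show that $\int(\bar a_n-J)\,d\mu=o(n^{-1/2})$.

The region $\{\delta<2/n\}$ contributes $O(n^{\gamma-1})$. On each remaining grid cube, $\bar a_n-J$ has Lebesgue mean zero, and the oscillation of $c$ is at most $Kn^{-1}\delta^{-1-\beta}c$. With $\beta$ as in the preceding proof, these cubes contribute at most

$$Kn^{-1}\int_{\{\delta\ge2/n\}}\delta^{-1-\gamma-\beta}\,d\mu=O(n^{\gamma+\beta-1})=o(n^{-1/2}).\qquad\square$$
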